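# ALTERNATION MAKES SELF-STABILIZATION AUTOMATIC IN MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent can train at the Edge of Stability (EoS) because its oscillations push the sharpness back down. For minimax methods, this feedback has so far been a hypothesis. We prove that it holds automatically when the players move in turn. We consider zero-sum games in which each strategy is produced by its own overparameterized network, near a manifold of nondegenerate equilibria. Alternating optimistic gradient descent ascent loses stability exactly when the top eigenvalue of a symmetric matrix crosses an explicit threshold. This matrix is neither the Hessian nor the game Jacobian, and at the threshold both players descend its top eigenvalue. For almost every step size, and with any number of eigenvalues at the threshold, slightly perturbed iterates stay near the stable set and follow the projected game dynamics over distances of order one. The same holds without optimism if one player has nondegenerate curvature. Simultaneous methods behave differently: at fully mixed equilibria of neural matrix games, the quadratic restoring force of extragradient and of simultaneous optimistic updates vanishes identically.

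## 1 INTRODUCTION

When a neural network is trained by gradient descent (GD) with step size $\eta$, the top Hessian eigenvalue typically climbs to $2/\eta$ and hovers there while training proceeds (Cohen et al., 2021). Damian et al. (2023) traced this Edge of Stability (EoS) to an identity: an oscillation along the top eigenvector exerts an average force along the negative gradient of the top eigenvalue. The identity holds for every loss, so the self-stabilization of GD is automatic.

Anonymous (2026) recently observed EoS in zero-sum games between neural networks, for Extragradient (EG) and Optimistic Gradient Descent Ascent (OGDA). That work also shows that the feedback can have the wrong sign in a game. Its tracking theorem assumes the right sign, a normal Jacobian and an isolated critical eigenvalue. It covers a bounded number of self-stabilization cycles. This leaves a basic question:

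*Is there a minimax method that self-stabilizes automatically, as GD does?*

There is reason for doubt. The players follow opposite gradients, so a force that makes one of them flatten the game should make the other sharpen it. We show that alternating updates, long standard in GAN training, remove this obstacle. An alternating method becomes unstable through an oscillation of period two. The second player moves after the first has changed sides, and this change of sign cancels the one between descent and ascent. When each player owns its network, the cancellation is exact at quadratic order.

Our contributions are the following.

- **A Symmetric Sharpness for Games.** In Section 3, we show that the top eigenvalue of one symmetric matrix determines the linear stability of alternating methods. No normality is needed.
- **Automatic Self-Stabilization.** In Section 4, we prove that both players descend this eigenvalue. We deduce convergence from the unstable side of the threshold, and long-time tracking of the projected dynamics. We assume no sign of the feedback, no eigengap at the threshold and no progressive sharpening.
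- **Separation from Simultaneous Methods.** In Section 5, we give a game on which every method that moves in the span of saddle gradients conserves the sharpness. We also prove that small oscillations of EG and OGDA do not deflect the dynamics in neural bilinear games.

### 1.1 Notations

All functions are $C^\infty$, and all manifolds are smooth and embedded. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\partial_k$ for the derivative in direction $k$. For a manifold $\mathcal M$, the map $\pi$ is the nearest-point projection onto $\mathcal M$, the map $\Pi$ is the orthogonal projector onto the tangent space $T_\theta\mathcal M$, and $\nabla_{\mathcal M}:=\Pi\nabla$. The normal cone $\mathrm N_{\mathcal K}(p)$ of a set $\mathcal K$ consists of the vectors $\nu$ with $\langle\nu,p'-p\rangle\le o(\|p'-p\|)$ as $p'\to p$ in $\mathcal K$.

## 2 PRELIMINARIES

**Self-Stabilization in Minimization** Damian et al. (2023) couple GD to a sharpness-constrained trajectory. Cohen et al. (2025) extend this picture heuristically to several critical eigenvalues through the central flow. Berthier (2026) derives the central flow formally for a valley of minimizers tilted by a small term, and we adopt this scaling. With a single critical eigenvalue, Triggiano (2026) proves an averaging principle for a structured class of losses, and Gan (2026) studies local convergence under a sign condition on a Lyapunov coefficient.

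**Alternating Methods** Let $z=(x,y)\in\mathbb R^d$, and consider

$$\min_x\max_y\ f_\varepsilon(x,y):=f(x,y)+\varepsilon\, r(x,y).\tag{1}$$

The game $f$ will have a manifold of equilibria. The arbitrary term $\varepsilon r$, for instance a regularizer, drives slow motion along it. Put $F:=(\nabla_xf,-\nabla_yf)$ and $R:=(\nabla_xr,-\nabla_yr)$. For a step size $\eta>0$ and optimism $\tau\ge0$, we study

$$\begin{aligned}
g^x_{t+1}&=\eta\nabla_xf_\varepsilon(x_t,y_t), & x_{t+1}&=x_t-(1+\tau)g^x_{t+1}+\tau g^x_t,\\
g^y_{t+1}&=-\eta\nabla_yf_\varepsilon(x_{t+1},y_t), & y_{t+1}&=y_t-(1+\tau)g^y_{t+1}+\tau g^y_t.
\end{aligned}\tag{2}$$

This is alternating Gradient Descent Ascent for $\tau=0$ and alternating OGDA for $\tau=1$. We write $Z_t:=(z_t,g_t)$ and $Z_{t+1}=\Phi_\varepsilon(Z_t)$.

Within the stable regime, alternation is known to improve convergence (Gidel et al., 2019; Zhang et al., 2022; Lee et al., 2024). It also changes the implicit regularization of small steps (Rosca et al., 2021). Our subject is its behavior at and beyond the stability threshold.

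**Games Between Networks** Write $P:=\nabla^2_{xx}f$, $B:=\nabla^2_{xy}f$ and $Q:=-\nabla^2_{yy}f$.

**Assumption 2.1.** There is a manifold $\mathcal M=\mathcal M_x\times\mathcal M_y$ on which:

1. $\nabla f=0$ and $\ker\nabla^2f(\theta)=T_\theta\mathcal M$.
2. $P\succeq0$ and $Q\succeq0$.
3. $P$ depends only on $x$, and $Q$ depends only on $y$.
4. If $\tau=0$, then $P$ is positive definite on the normal spaces of $\mathcal M_x$, or $Q$ is positive definite on those of $\mathcal M_y$.

Items 1–3 come for free when each player has its own network. Let $f(x,y)=h(\psi_x(x),\psi_y(y))$ be such a hidden game (Vlatakis-Gkaragkounis et al., 2019). Let $(\psi_x^\circ,\psi_y^\circ)$ be an interior local Nash equilibrium of $h$ with invertible Hessian. Take for $\mathcal M_x$ the set where $\psi_x=\psi_x^\circ$ and $D\psi_x$ is onto, and define $\mathcal M_y$ likewise. On $\mathcal M$,

$$\nabla^2f=\operatorname{diag}(D\psi_x,D\psi_y)^\top\,\nabla^2h(\psi_x^\circ,\psi_y^\circ)\,\operatorname{diag}(D\psi_x,D\psi_y),$$

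which gives items 1–3 for all smooth architectures.

## 3 GENERALIZING SHARPNESS: FROM THE HESSIAN TO ALTERNATING UPDATES

Define

$$H:=\begin{pmatrix}P&B\\B^\top&Q\end{pmatrix},\qquad S:=\lambda_{\max}(H),\qquad S_\star:=\frac{2}{(1+2\tau)\eta}.\tag{3}$$

The matrix $H$ differs from $\nabla^2f$ in the sign of its lower right block, and from $DF$ in the sign of its lower left block. We call $S$ the *sharpness* and $\mathcal K:=\{\theta\in\mathcal M:S(\theta)\le S_\star\}$ the *stable set*.

For $\theta\in\mathcal M$, the Jacobian $J:=D\Phi_0(\theta,0)$ is the identity on $T_\theta\mathcal M\times\{0\}$. It preserves the complement

$$\mathcal V_\theta:=\{(v,g):v+\tau g\perp T_\theta\mathcal M\}.$$

**Proposition 3.1.** *Under Assumption 2.1, the eigenvalues of $J$ on $\mathcal V_\theta$ satisfy the following.*

1. *If $S(\theta)<S_\star$, all of them lie in the open unit disk.*
2. *If $S(\theta)=S_\star$, then $-1$ is an eigenvalue and all others lie in the open unit disk.*
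3. *If $S(\theta)>S_\star$, some real eigenvalue is at most $-S(\theta)/S_\star$.*

The proof is in Appendix A. For bilinear games $S=\|B\|$, and we recover the step size $2/(3\|B\|)$ for alternating OGDA (Anagnostides & Panageas, 2022). The essential point is that the instability always has period two, even when the spectrum of $DF$ is purely imaginary.

## 4 SELF-STABILIZATION IS AUTOMATIC FOR ALTERNATING METHODS

### 4.1 Both Players Descend the Same Sharpness

Suppose the iterates jump between $\theta+v$ and $\theta-v$, where $v=(a,b)$. The minimizer evaluates its gradient at $\theta\pm v$. The maximizer moves after $x$ has jumped, so it evaluates its gradient at $\theta\pm\hat v$, where $\hat v:=(-a,b)$.

**Proposition 4.1.** *Under Assumption 2.1, for every $v$ and every $k=(k_x,k_y)\in T_\theta\mathcal M$,*

$$\nabla^3f[(k_x,0),v,v]-\nabla^3f[(0,k_y),\hat v,\hat v]=v^\top(\partial_kH)v.\tag{4}$$

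*Proof.* We have $v^\top\nabla^2f\,v=v^\top Hv-2b^\top Qb$ and $-\hat v^\top\nabla^2f\,\hat v=v^\top Hv-2a^\top Pa$. Differentiate the first identity along $(k_x,0)$ and the second along $(0,k_y)$, and add. Both correction terms vanish by Assumption 2.1(3). □

The oscillation therefore exerts the tangential force $-\frac\eta2\nabla_{\mathcal M}(v^\top Hv)$. If $S$ is simple with unit eigenvector $v$, this is $-\frac\eta2\nabla_{\mathcal M}S$. Thus (4) is a minimax counterpart of Damian et al. (2023, Lemma 2).

This force helps only if the sharpness can be lowered. Call $\eta$ *regular* if, at every $\theta\in\mathcal M$ with $S(\theta)=S_\star$, some $k\in T_\theta\mathcal M$ satisfies $u^\top(\partial_kH)u<0$ for all unit vectors $u\in\ker(H(\theta)-S_\star I)$.

**Theorem 4.2.** *Under Assumption 2.1, almost every $\eta>0$ is regular. Fix a regular $\eta$ and a compact set $\Omega\subset\mathcal K$, and let $\varepsilon=0$. There are $C,\delta_0>0$ with the following property. If $\theta\in\Omega$ and $\|Z_0-(\theta,0)\|\le\delta\le\delta_0$, then $\|z_t-\theta\|\le C\delta$ for all $t$, and $z_t$ converges to a point of $\mathcal M$.*

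The theorem covers initializations with $S>S_\star$, from which the linearized method diverges. The proof, in Appendix B.3, shows that a corrected squared distance to a nearby strictly stable equilibrium decreases at every step, on both sides of the threshold.

### 4.2 Alternating Methods Follow the Projected Dynamics During EoS

For $\varepsilon>0$, the field $R$ may keep pushing the iterates toward sharper equilibria. The *projected dynamics* are the Lipschitz curves $z^\dagger:[0,T]\to\mathcal K$ with

$$\dot z^\dagger\in-R(z^\dagger)-\mathrm N_{\mathcal K}(z^\dagger)\quad\text{almost everywhere}.\tag{5}$$

They describe gradient play in the game $r$ on $\mathcal M$, with the constraint $S\le S_\star$ shared by the two players. Lemma B.1 shows that $\mathcal K$ is prox-regular, which is the standard condition for local existence and uniqueness in (5) (Hauswirth et al., 2021).

An unstable mode of amplitude exactly zero need not grow; Section 5.1 gives an example. We therefore add a tiny perturbation:

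$$Z_{t+1}=\Phi_\varepsilon(Z_t)+\xi_t,$$

where the $\xi_t$ are independent and uniform on the ball of radius $\sigma$ in $\mathbb R^{2d}$.

**Theorem 4.3.** *Let Assumption 2.1 hold, let $\eta$ be regular, and let $z^\dagger$ solve (5) on $[0,T]$. There are $C,\delta_0>0$ with the following property. Suppose that $0<\sigma\le\varepsilon^2\le1/4$,*

$$\delta:=\sqrt{\varepsilon\log(1/\sigma)}\le\delta_0,\qquad\text{and}\qquad\|Z_0-(z^\dagger(0),0)\|\le\delta.$$

*Then, with probability at least $1-\sigma$, for all $t\le T/(\eta\varepsilon)$,*

$$\operatorname{dist}(z_t,\mathcal K)\le C\delta,\qquad\|z_t-z^\dagger(\eta\varepsilon t)\|\le C\sqrt\delta.\tag{6}$$

The proof is in Appendix B.5. In particular, $S(z_t)\le S_\star+O(\delta)$ throughout, and $S(z_t)=S_\star+o(1)$ whenever $S(z^\dagger)=S_\star$. The errors tend to zero even for perturbations as small as $e^{-o(1/\varepsilon)}$. The trajectory may reach the edge, gain or lose critical eigenvalues, and leave the edge again.

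For comparison, the small parameter of Anonymous (2026, Theorem 6.5) is of order $\sqrt\varepsilon$ in our scaling. That theorem covers $O(\varepsilon^{-1/2})$ steps, in which the projected trajectory moves by $O(\sqrt\varepsilon)$. Theorem 4.3 covers $\Theta(\varepsilon^{-1})$ steps and motion of order one.

Assumption 2.1(3) cannot be dropped. The game $f=\frac12yx^2$ satisfies the other items on $\{x=0,\ y>0\}$. With $\tau=0$, the variable $y_t$ never decreases, so the method diverges whenever $x_0\ne0$ and $y_0>2/\eta$.

## 5 SIMULTANEOUS METHODS LACK THIS MECHANISM

EG is the iteration $z_{t+1}=z_t-\eta F_\varepsilon(z_t-\eta F_\varepsilon(z_t))$, where $F_\varepsilon:=F+\varepsilon R$. OGDA is (2) with $\tau=1$ and both gradients evaluated at $z_t$. In this section $P=Q=0$ on $\mathcal M$. This holds whenever the latent game $h$ is bilinear, as at a fully mixed equilibrium of a matrix game. Then $S=\|B\|$, and the stability thresholds of EG and OGDA are $\eta S=1$ and $\eta S=1/\sqrt3$ (Appendix C).

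### 5.1 A Game with Conserved Sharpness

**Proposition 5.1.** *Let $f=(x_2+y_2)x_1y_1$, $\mathcal M=\{x_1=y_1=0,\ x_2,y_2>0\}$ and $\varepsilon=0$. Theorem 4.2 applies for all $\tau,\eta>0$, with $S=x_2+y_2$ on $\mathcal M$. In contrast, every method whose iterates differ from $z_0$ by linear combinations of values of $F$ conserves $x_2+y_2$.*

*Proof.* On $\mathcal M$ we have $P=Q=0$ and $B=\operatorname{diag}(x_2+y_2,0)$. This gives Assumption 2.1 and regularity. The $x_2$ and $y_2$ components of $F$ are $x_1y_1$ and $-x_1y_1$, which sum to zero. □

Hence EG and OGDA act on $(x_1,y_1)$ as on a fixed bilinear game, and they diverge beyond their thresholds. The same game shows why Theorem 4.3 needs a perturbation. With $r=y_2$ and $Z_0\in\mathcal M\times\{0\}$, the unperturbed iterates remain in $\mathcal M$ while $S$ grows without bound.

### 5.2 The Quadratic Force of EG and OGDA Vanishes

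**Theorem 5.2.** *Let Assumption 2.1(1) hold, with $P=Q=0$ on $\mathcal M$. Let $\theta^\circ\in\mathcal M$ lie at the threshold of EG or OGDA, and let the top singular value of $B(\theta^\circ)$ be simple. Then $\theta^\circ$ has a compact neighborhood $\Omega\subset\mathcal M$ with the following property. Let $\tilde z:[0,T]\to\Omega$ solve the unconstrained flow $\dot{\tilde z}=-\Pi R(\tilde z)$, and let $0<\varepsilon\le\rho$ with $\rho$ sufficiently small. Run the method, with arbitrary perturbations of size at most $\varepsilon^2$, from $\|z_0-\tilde z(0)\|\le\rho$ (and $\|g_0\|\le\rho$ for OGDA). If $\operatorname{dist}(z_t,\Omega)\le\rho$ for all $t\le T/(\eta\varepsilon)$, then for these $t$,*

$$\|z_t-\tilde z(\eta\varepsilon t)\|\le C(\rho+\rho^4/\varepsilon),$$

*where $C$ does not depend on $\varepsilon$ or $\rho$.*

The proof is in Appendix C. When the unconstrained flow crosses the threshold, oscillations of size $o(\varepsilon^{1/4})$ cannot hold EG or OGDA at the edge. For alternating OGDA with $\sigma=\varepsilon^2$, oscillations of size $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ suffice. This does not contradict the experiments of Anonymous (2026). It shows that, in this class of games and this scaling, any stabilization of EG or OGDA must come from terms of higher order than the quadratic feedback.

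## 6 CONCLUSION

Alternating methods on games between networks have the structure behind the EoS of GD: a symmetric sharpness, an exact threshold, and a restoring force that is a gradient. The two opponents jointly enforce a sharpness constraint that appears in neither objective. Simultaneous methods do not have this property in general.

**Limitation and Future Work** Our results are local around a manifold of equilibria and asymptotic in $\varepsilon$. The constants depend on the game and its dimension, and we do not claim that the rate $\sqrt\delta$ is optimal. We do not explain why progressive sharpening occurs, and we report no experiments. A direct test would track $\lambda_{\max}(H)$ during alternating training and compare it with $S_\star$.

## A PROOFS FOR SECTION 3

In all appendices we replace $(f,r)$ by $(\eta f,\eta r)$, so that $\eta=1$ and $S_\star\le2$. The set $\Omega\subset\mathcal M$ is compact. Positive constants $c,C$ and the constants in $O(\cdot)$ are uniform over $\Omega$ and independent of $\varepsilon$ and $\sigma$.

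### A.1 The Linearized Update

Fix $\theta\in\mathcal M$ and put $A:=DF(\theta)$. For $V=(v,g)$ with $v=(a,b)$, the vector $JV=(v',g')$ with $v'=(a',b')$ is given by

$$g'=(Pa+Bb,\ Qb-B^\top a'),\qquad v'+\tau g'=v+\tau g-g'.\tag{7}$$

Since $\mathcal M$ is a product, Assumption 2.1(1) shows that each of $P,Q,B,B^\top$ annihilates tangent vectors and takes normal values. It also shows that $A$ is injective on normal vectors. By (7), $J$ fixes $T_\theta\mathcal M\times\{0\}$ and preserves $\mathcal V_\theta$.

Write $\bar V=(\bar v,\bar g):=\frac12(V+JV)$ and $\bar v=(\bar a,\bar b)$. Thus $\bar V=0$ describes an exact period-two oscillation. For a function $q$ of $V$, let $\Delta q:=q(JV)-q(V)$. Rearranging (7) gives three expressions for $g'$:

$$g'=A\bar v-\tfrac12H(v'-v)=Hv-(0,2B^\top\bar a)=S_\star(v-\bar v+\tau\bar g).\tag{8}$$

### A.2 An Energy for the Oscillation

**Lemma A.1 (Energy Lemma).** *There are $s_0>0$ and quadratic forms $E_\theta$ on $\mathbb R^{2d}$, smooth in $\theta$, such that for $\theta\in\Omega$ and $V\in\mathcal V_\theta$:*

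1. *$g=-S_\star v+O(\|\bar V\|)$ and $Hv=S_\star v+O(\|\bar V\|)$.*
2. *$\Delta E_\theta\le v^\top(H-S_\star I)v-\|\bar V\|^2$.*
3. *$E_\theta(V)\ge c\|V\|^2$ if $S(\theta)\le S_\star+s_0$.*

*Proof.* Part 1 follows from (8) and $g=2\bar g-g'$. We build $E_\theta$ in four steps.

**Dissipation.** The following form $L$ extends the conserved energy of Bailey et al. (2020):

$$L(V):=\|v+\tau g\|^2+\tfrac\tau2\|g\|^2-\tfrac12v^\top Hv,\qquad\mathcal D(V):=a^\top Pa+b^\top Qb+\tau\|g\|^2.$$

By (7), $\Delta\|v+\tau g\|^2=-2\langle g',\bar v\rangle-2\tau\langle g',\bar g\rangle$. The first expression in (8) gives

$$2\langle g',\bar v\rangle=2\bar a^\top P\bar a+2\bar b^\top Q\bar b-\tfrac12\Delta(v^\top Hv).$$

Also $2\langle g',\bar g\rangle=2\|\bar g\|^2+\frac12\Delta\|g\|^2$. Hence

$$\Delta L=-2\mathcal D(\bar V).\tag{9}$$

By Cauchy–Schwarz, $\|v\|^2\le(1+2\tau)(\|v+\tau g\|^2+\frac\tau2\|g\|^2)$. So $L(V)\ge\frac12v^\top(S_\star I-H)v$, and $L\ge0$ when $\theta\in\mathcal K$.

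**The dissipation controls the state.** We claim that, on $\mathcal V_\theta$,

$$\|JV\|^2\le C\big(\mathcal D(V)+\mathcal D(JV)\big).\tag{10}$$

Suppose the right side vanishes. If $\tau>0$, then $g=g'=0$, so $v'=v$. If $\tau=0$, then $v$ and $v'$ are normal, $Pa=Pa'=0$ and $Qb=Qb'=0$. Assumption 2.1(4) gives $a=a'=0$ or $b=b'=0$, and in either case (7) yields $v'=v$ and $g'=0$.

In all cases $v$ is normal and (8) gives $Av=0$, so $v=0$ and $\tau g=0$. Both sides of (10) depend only on $(v,\tau g)$. Homogeneity and compactness now prove (10).

Put $L_1(V):=\|\bar V\|^2+k_1(L(V)+L(JV))$. For a large constant $k_1$, equation (9) and inequality (10) applied to $\bar V$ give $\Delta L_1\le-\|\bar V\|^2$. Moreover, $L_1\ge\|\bar V\|^2$ when $\theta\in\mathcal K$.

**The critical directions.** Define

$$U(V):=\tfrac14\big(2a^\top Pa+S_\star(\|b\|^2-\|a\|^2)+\tau\|g\|^2\big).$$

We denote the symmetric bilinear form of a quadratic form by the same letter. By part 1, $Bb=(S_\star I-P)a+O(\|\bar V\|)$ and $S_\star v=-g+O(\|\bar V\|)$. The last two expressions in (8) then give

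$$\begin{aligned}
v^\top(H-S_\star I)v&=2\langle Bb,\bar a\rangle-S_\star\langle v,\bar v\rangle+\tau\langle S_\star v,\bar g\rangle\\
&=-4U(V,\bar V)+O(\|\bar V\|^2)=\Delta U+O(\|\bar V\|^2),
\end{aligned}\tag{11}$$

where the last step uses $JV=2\bar V-V$.

If $\bar V=0$, then $Hv=S_\star v$, so $S_\star(\|b\|^2-\|a\|^2)=b^\top Qb-a^\top Pa$. Thus $U(V)=\frac14\mathcal D(V)$. Since $JV=-V$, this is positive for $V\ne0$ by (10).

**Conclusion.** Let $E_\theta:=U+k_2L_1$. For large $k_2$, equation (11) gives part 2. Consider the compact set of pairs $(\theta,V)$ with $\theta\in\Omega\cap\mathcal K$, $V\in\mathcal V_\theta$ and $\|V\|=1$. There $E_\theta\ge U+k_2\|\bar V\|^2$, and $U>0$ wherever $\bar V=0$. So $E_\theta>0$ on this set for large $k_2$. Continuity and compactness give part 3. □

### A.3 Proof of Proposition 3.1

Let $S\le S_\star$, and let $JV=\mu V$ with $V\ne0$ complex and $|\mu|\ge1$. Apply Lemma A.1 to the real and imaginary parts of $V$ and add. This gives

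$$0\le(|\mu|^2-1)\big(E_\theta(\operatorname{Re}V)+E_\theta(\operatorname{Im}V)\big)\le-\tfrac14|1+\mu|^2\|V\|^2.$$

So $\mu=-1$. Lemma A.1(1) then gives $v\ne0$ and $Hv=S_\star v$, whence $S=S_\star$.

For the remaining claims, define for $\rho\ge1$

$$H_\rho:=\begin{pmatrix}P&B\\\rho B^\top&Q\end{pmatrix},\qquad\kappa(\rho):=\frac{\rho}{\tau+\rho/(1+\rho)}\le\rho S_\star.$$

If $H_\rho v=\kappa(\rho)v$ with $v\ne0$, substitution in (7) shows that $(v,-\kappa(\rho)v/\rho)\in\mathcal V_\theta$ is an eigenvector with eigenvalue $-\rho$. Since $\kappa(1)=S_\star$, this completes part 2.

The matrix $H_\rho$ is similar to the symmetric matrix with off-diagonal blocks $\sqrt\rho B$ and $\sqrt\rho B^\top$. Its top eigenvalue is therefore

$$S_\rho=\max_{\|v\|=1}\big(a^\top Pa+b^\top Qb+2\sqrt\rho\,|a^\top Bb|\big).$$

This is continuous in $\rho$, at least $S$, and $O(\sqrt\rho)$, while $\kappa$ grows linearly. If $S>S_\star$, some $\rho>1$ thus has $\kappa(\rho)=S_\rho$. Then $\rho S_\star\ge S$, which proves part 3. □

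## B PROOFS FOR SECTION 4

### B.1 Geometry of the Stable Set

**Lemma B.1.** *Almost every step size is regular. For a regular step size:*

1. *If $\zeta\ge0$ is small, $\theta\in\Omega$ and $S(\theta)\le S_\star+\zeta$, then some $p\in\mathcal M$ has $\|p-\theta\|\le C\zeta$ and $S(p)\le S_\star-\zeta$.*
2. *If $p\in\Omega\cap\mathcal K$, $p'\in\mathcal K$ and $\nu\in\mathrm N_{\mathcal K}(p)$, then $\langle\nu,p'-p\rangle\le C\|\nu\|\|p'-p\|^2$.*

*Proof.* For the first claim we use the unscaled $f$. Suppose regularity fails at $\theta$. By the separation theorem, $0$ lies in the convex hull of the vectors $\nabla_{\mathcal M}(u^\top Hu)$, where $u$ ranges over the unit top eigenvectors. So some $\Sigma\succeq0$ of trace one satisfies $H\Sigma=S_\star\Sigma$ and $\nabla_{\mathcal M}\operatorname{tr}(H\Sigma)=0$.

Then $(\theta,\Sigma^{1/2})$ is a critical point of the smooth function $\operatorname{tr}(Y^\top H(\theta)Y)$ on $\mathcal M\times\{\|Y\|_F=1\}$, with value $S_\star$. By Sard's theorem, such values form a null set.

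For part 1, take $\theta^\circ\in\Omega$ with $S(\theta^\circ)=S_\star$, and let $k$ be given by regularity. For $\theta\in\mathcal M$ near $\theta^\circ$ and small $s\ge0$, put $\theta_s:=\pi(\theta+sk)=\theta+s(k+o(1))$. A unit top eigenvector $u$ of $H(\theta_s)$ is close to $\ker(H(\theta^\circ)-S_\star I)$. Therefore

$$S(\theta_s)-S(\theta)\le u^\top(H(\theta_s)-H(\theta))u\le-cs.$$

Finitely many such neighborhoods cover $\Omega\cap\{|S-S_\star|\le\zeta\}$ for all small $\zeta$. On this set take $s=2\zeta/c$. If $S(\theta)<S_\star-\zeta$, take $p=\theta$.

For part 2, we may assume that $e:=p'-p$ is small. Since $e-\Pi e=O(\|e\|^2)$, the point $p_s:=\pi(p+se)$ equals $p+se+O(s\|e\|^2)$ for $s\in[0,1]$. Hence

$$H(p_s)=(1-s)H(p)+sH(p')+O(s\|e\|^2),$$

and $S(p_s)\le S_\star+Cs\|e\|^2$. By part 1, applied on a compact neighborhood of $\Omega$, the set $\mathcal K$ contains a point $p+se+O(s\|e\|^2)$. Insert it in the definition of $\mathrm N_{\mathcal K}(p)$, divide by $s$, and let $s\downarrow0$. □

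### B.2 One Step of the Nonlinear Method

A state $Z=(z,g)$ near $\Omega\times\{0\}$ has coordinates

$$\theta:=\pi(z+\tau g),\qquad V=(v,g):=Z-(\theta,0)\in\mathcal V_\theta.$$

Let $Z^+=\Phi_\varepsilon(Z)+\xi$, with $\|\xi\|\le\varepsilon^2$, have coordinates $(\theta^+,V^+)$. We abbreviate $\omega:=\varepsilon\|V\|+\varepsilon^2$.

**Lemma B.2.** *For $\theta\in\Omega$ and small $\|V\|$ and $\varepsilon$,*

$$\theta^+-\theta=-\varepsilon\Pi R(\theta)-\tfrac12\nabla_{\mathcal M}(v^\top Hv)+O(\|V\|\|\bar V\|+\|V\|^3+\omega),\tag{12}$$

$$V^+=JV+\Gamma_\theta(V)+O(\|V\|^3+\varepsilon),\tag{13}$$

*where $\Gamma_\theta$ is homogeneous quadratic in $V$ and smooth in $\theta$. In particular, $\|\theta^+-\theta\|\le C(\|V\|^2+\varepsilon)$.*

*Proof.* The two gradients in (2) are evaluated at $\theta+v$ and at $\theta+\hat v+O(\|\bar V\|+\|V\|^2+\varepsilon)$. For a unit tangent vector $k$, Assumption 2.1(1) gives

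$$\langle k,\nabla f(\theta+u)\rangle=\tfrac12\nabla^3f[k,u,u]+O(\|u\|^3).$$

Apply this to each player and use Proposition 4.1. It follows that $-\Pi g^+$ equals the right side of (12).

Next, $z^++\tau g^+=z+\tau g-g^++O(\varepsilon^2)$. This point has the form $\theta+n+k$, where $n=O(\|V\|+\varepsilon)$ is normal and $k=-\Pi g^++O(\varepsilon^2)$ is tangent. Since $\pi(\theta+n)=\theta$ and $D\pi(\theta)=\Pi$,

$$\theta^+=\theta+k+O\big(\|k\|(\|n\|+\|k\|)\big).$$

As $k=O(\|V\|^2+\varepsilon)$, this proves (12). Equation (13) is the Taylor expansion of $V^+=Z^+-(\theta^+,0)$, in which $\theta^+$ has no term linear in $V$. □

Define the cubic form $\chi_\theta(V):=E_\theta(JV,\Gamma_\theta(V))$. For $p\in\mathcal M$, put

$$W_p(Z):=\|\theta-p\|^2+E_\theta(V)+\chi_\theta(V).$$

**Lemma B.3 (Descent Toward Stable Equilibria).** *Let $\theta,p\in\Omega$ and $S(\theta)\le S_\star+s_0$, and let $\|V\|$ and $\varepsilon$ be small. Then $W_p(Z)$ is comparable to $\|\theta-p\|^2+\|V\|^2$. If $S(p)\le S_\star-\zeta$ with $0\le\zeta\le1$, then*

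$$W_p(Z^+)-W_p(Z)\le-c\zeta\|V\|^2-2\varepsilon\langle R(\theta),\theta-p\rangle+C(\|V\|^2+\varepsilon)W_p(Z)+C\omega.\tag{14}$$

*Proof.* Comparability follows from Lemma A.1(3). By Lemma B.2,

$$E_{\theta^+}(V^+)=E_\theta(JV)+2\chi_\theta(V)+O(\|V\|^4+\omega).$$

Since $V^+=-V+O(\|\bar V\|+\|V\|^2+\varepsilon)$ and $\chi_\theta$ is odd,

$$\chi_{\theta^+}(V^+)=-\chi_\theta(V)+O(\|V\|^2\|\bar V\|+\|V\|^4+\omega).$$

The cubic terms thus cancel in the increment of $E+\chi$. By Lemma A.1(2), that increment is at most

$$v^\top(H(\theta)-S_\star I)v-\tfrac34\|\bar V\|^2+C(\|V\|^4+\omega).\tag{15}$$

Let $e:=\theta-p$. We have $e-\Pi e=O(\|e\|^2)$ and $\partial_{\Pi e}H(\theta)=H(\theta)-H(p)+O(\|e\|^2)$. So (12) and Young's inequality give

$$\begin{aligned}
\|\theta^+-p\|^2-\|e\|^2\le{}&-v^\top(H(\theta)-H(p))v-2\varepsilon\langle R(\theta),e\rangle+\tfrac14\|\bar V\|^2\\
&+C(\|V\|^2+\varepsilon)\|e\|^2+C(\|V\|^4+\omega).
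\end{aligned}\tag{16}$$

When we add (15) and (16), the matrix $H(\theta)$ cancels. The leading terms that remain satisfy

$$v^\top(H(p)-S_\star I)v-\tfrac12\|\bar V\|^2\le-\zeta\|v\|^2-\tfrac12\|\bar V\|^2\le-c\zeta\|V\|^2,$$

by Lemma A.1(1). □

### B.3 Proof of Theorem 4.2

Call a time $s$ *$\zeta$-good* if $\theta_s\in\Omega$, $S(\theta_s)\le S_\star+\zeta$ and $\|V_s\|\le\zeta$.

**Lemma B.4 (Window Lemma).** *Let $\zeta>0$ be small, $\varepsilon\le\zeta^2$ and $\|\xi_t\|\le\varepsilon^2$. If $s$ is $\zeta$-good, then on the window $s\le t\le s+\zeta/\varepsilon$,*

$$\|\theta_t-\theta_s\|+\|V_t\|\le C_1\zeta,\qquad S(\theta_t)\le S_\star+C_1\zeta,\qquad\sum_t\|V_t\|^2\le C_1\zeta.$$

*For $\varepsilon=0$ the window is infinite.*

*Proof.* We use the preceding lemmas on a compact neighborhood of $\Omega$ in $\mathcal M$. Choose $p$ for $\theta_s$ by Lemma B.1(1), and put $W_t:=W_p(Z_t)$. Then $W_s\le C\zeta^2$.

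As long as $\|\theta_t-p\|+\|V_t\|\le\zeta^{3/4}$, Lemma B.3 applies and $W_t=O(\zeta^{3/2})$. So the first term of (14) absorbs $C\|V_t\|^2W_t$. The terms containing $\varepsilon$ are $O(\varepsilon\sqrt{W_t}+\varepsilon^2)$. Using $2\sqrt{W_t}\le W_t/\zeta+\zeta$, we obtain

$$W_{t+1}\le(1+C\varepsilon/\zeta)W_t+C\varepsilon\zeta-c\zeta\|V_t\|^2.\tag{17}$$

Within the window, Gronwall's inequality gives $W_{t+1}\le C\zeta^2$. By Lemma B.2, the state $Z_{t+1}$ is within $O(\zeta^{3/4})$ of $(p,0)$, so comparability applies to it. Hence $\|\theta_{t+1}-p\|+\|V_{t+1}\|\le C\zeta\le\zeta^{3/4}$, and the induction continues.

This proves the first bound, and the second follows because $S$ is Lipschitz. Summing (17) gives the third. □

*Proof of Theorem 4.2.* The first claim is in Lemma B.1. After we enlarge $\Omega$ to a compact neighborhood in $\mathcal M$, time $0$ is $C\delta$-good. Lemma B.4 with $\varepsilon=0$ gives the distance bound and $\sum_t\|V_t\|^2<\infty$. So $V_t\to0$. By Lemma B.2, the sequence $\theta_t$ has finite length. It stays in a compact subset of $\mathcal M$, so it converges in $\mathcal M$. □

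### B.4 The Iterates Do Not Rest Above the Threshold

The next lemma adapts the two-trajectory argument of Jin et al. (2017). Let $\Omega'\subset\mathcal M$ be a compact neighborhood of $\Omega$, and put $m:=\lceil1/\zeta\rceil$. Given $\gamma>0$ and an integer $j\ge1$, let $\mathcal B_t$ be the event that $\theta_t\in\Omega'$, that $\zeta/2\le S(\theta_t)-S_\star\le C_1\zeta$, and that

$$\sum_{u=t+im+1}^{t+(i+1)m}\|Z_u-(\theta_t,0)\|\le\gamma\qquad\text{for }i=0,\dots,j.\tag{18}$$

**Lemma B.5.** *There is a constant $\gamma>0$ such that $\mathbb P(\mathcal B_t)\le C(8/9)^j/\sigma$ for all $t$ and $j$, all small $\zeta$, and all $\varepsilon\le\zeta^2$.*

*Proof.* Condition on $Z_t$ and on all $\xi_u$ with $u>t$. We may assume that the conditions on $\theta_t$ hold. Let $J$ be the Jacobian at $\theta_t$.

Lemma A.1 gives $E(JV)\le(1+C\zeta)E(V)$ on $\mathcal V_{\theta_t}$, and $J$ is the identity on the tangential complement. So $\|J^i\|\le C_0$ for $i\le m$. By Proposition 3.1 and Bernoulli's inequality, the spectral radius of $J^m$ is at least $(1+\zeta/4)^m\ge5/4$.

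**Growth survives small errors.** Let $\mathcal X$ be the compact set of real matrices with norm at most $C_0$ and spectral radius at least $5/4$. We claim that there are $c,\gamma'>0$ such that every $X\in\mathcal X$ has a unit vector $w$ with

$$\|X_j\cdots X_1w\|\ge c(9/8)^j\quad\text{whenever all }\|X_i-X\|\le\gamma'.\tag{19}$$

Fix $X^\circ\in\mathcal X$, and choose $\rho\in(9/8,5/4)$ different from the moduli of its eigenvalues. Split vectors as $w_++w_-$ according to the eigenvalues outside and inside the circle of radius $\rho$. In adapted norms, $X^\circ$ multiplies $\|w_+\|$ by more than $\rho$ and $\|w_-\|$ by less than $\rho$. Every matrix in some ball around $X^\circ$ therefore preserves the nontrivial cone $\|w_-\|\le\|w_+\|$, and multiplies $\|w_+\|$ by at least $\rho$ there. Cover $\mathcal X$ by finitely many of the concentric balls of half the radius. This proves (19).

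**Coupling.** Take $w$ from (19) for $X=J^m$. Suppose that two values of $\xi_t$ differ by $hw$ and both lead to (18). The difference of the two trajectories satisfies $D_{t+1}=hw$ and $D_{u+1}=(J+Y_u)D_u$. By the mean value theorem and (18), $\sum\|Y_u\|\le C(\gamma+m\varepsilon)\le C(\gamma+\zeta)$ on each block of $m$ steps.

Expanding the product over a block shows that it differs from $J^m$ by at most $C_0(\exp(C_0\sum\|Y_u\|)-1)$. This is below $\gamma'$ when $\gamma$ and $\zeta$ are small. Then (18) and (19) give

$$c(9/8)^j|h|\le\|D_{t+jm+1}\|\le2\gamma.$$

So the values of $\xi_t$ that lead to (18) meet each line parallel to $w$ in a set of diameter at most $C(8/9)^j$. Fubini's theorem gives the claim. □

### B.5 Proof of Theorem 4.3

Let $\Omega\subset\mathcal M$ be a compact neighborhood of the curve $z^\dagger$. Put

$$\zeta:=C_\star\delta,\qquad j:=\lceil3\log(1/\sigma)/\log(9/8)\rceil.$$

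We first choose $C_\star$ large, depending on $C_1$ and $\gamma$, and then $\delta_0$ small. Note that $\varepsilon\le\delta^2\le\zeta^2$. By Lemma B.5, the probability that some $\mathcal B_t$ with $t\le(T+1)/\varepsilon$ occurs is at most $C\sigma^2/\varepsilon\le\sigma$. Assume from now on that none occurs.

**Good times recur.** Let $s\le T/\varepsilon$ be $\zeta$-good. The interval $(s,s+\zeta/\varepsilon]$ contains $n$ disjoint intervals of $(j+1)m+1$ consecutive times, where

$$n\ge\frac{c\,\zeta^2}{\varepsilon\log(1/\sigma)}=cC_\star^2.$$

By Lemma B.4, one of them, $I=[t,t+(j+1)m]$, has $\sum_I\|V_u\|^2\le C_1\zeta/n$. Also $\varepsilon|I|\le\zeta/n$. Lemma B.2 then gives $\|\theta_u-\theta_t\|\le C\zeta/n$ on $I$. By Cauchy–Schwarz, each sum in (18) is at most

$$Cm\zeta/n+\sqrt{mC_1\zeta/n}\le C/\sqrt n,$$

with $C$ independent of $C_\star$. This is below $\gamma$ for large $C_\star$.

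Lemma B.4 also gives $\theta_t\in\Omega'$ and $S(\theta_t)\le S_\star+C_1\zeta$. Since $\mathcal B_t$ fails, $S(\theta_t)<S_\star+\zeta/2$. For large $C_\star$, it follows that $S(\theta_u)\le S_\star+\zeta$ on $I$, and that some $u\in I$ has $\|V_u\|^2\le C_1\zeta/(nm)\le\zeta^2$. This time $u>s$ is $\zeta$-good, provided that $\theta_u\in\Omega$.

**Confinement.** Time $0$ is $\zeta$-good for large $C_\star$, which we now fix. Let $t_1$ be the smaller of $\lfloor T/\varepsilon\rfloor$ and the first time with $\theta_t\notin\Omega$. By the previous step, the windows of good times cover $[0,t_1]$. Lemmas B.4 and B.1(1) give

$$\|V_t\|+\operatorname{dist}(\theta_t,\mathcal K)\le C\delta\qquad(t\le t_1).\tag{20}$$

In particular, every $t<t_1$ is $C\delta$-good. Applying Lemma B.4 on $O(1/\delta)$ consecutive windows yields

$$\sum_{t<t_1}\|V_t\|^2\le C.\tag{21}$$

**Tracking.** Put $p_t:=z^\dagger(\varepsilon t)$ and $W_t:=W_{p_t}(Z_t)$. The vector $\nu:=-\dot z^\dagger-R(z^\dagger)$ is bounded and lies in $\mathrm N_{\mathcal K}(z^\dagger)$ almost everywhere. For $t<t_1$,

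$$\begin{aligned}
W_{t+1}-W_{p_t}(Z_{t+1})&=2\int_{\varepsilon t}^{\varepsilon(t+1)}\langle R(z^\dagger)+\nu,\ \theta_{t+1}-z^\dagger\rangle\,ds\\
&\le2\varepsilon\langle R(\theta_t),\theta_t-p_t\rangle+C\varepsilon(W_t+\delta).
\end{aligned}$$

For the term with $R$, we used its Lipschitz continuity and $\theta_{t+1}-z^\dagger=\theta_t-p_t+O(\delta^2)$. For the term with $\nu$, we used (20) to replace $\theta_{t+1}$ by a point of $\mathcal K$, and then Lemma B.1(2).

Now add (14) with $p=p_t$ and $\zeta=0$. The terms with $R$ cancel, leaving

$$W_{t+1}\le(1+C\|V_t\|^2+C\varepsilon)W_t+C\varepsilon\delta.$$

Since $W_0\le C\delta^2$, Gronwall's inequality and (21) give $W_t\le C\delta$ for $t\le t_1$. Hence $\theta_{t_1}$ is within $C\sqrt\delta$ of the curve $z^\dagger$ and lies in $\Omega$. Therefore $t_1=\lfloor T/\varepsilon\rfloor$, and (6) follows from (20) and the bound on $W_t$. □

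## C PROOF OF THEOREM 5.2

We remove the quadratic and cubic drift by a normal form transformation (Kuznetsov, 1998). For OGDA we use the coordinates of Appendix B.2 with $\tau=1$. For EG we put $\theta:=\pi(z)$ and $V=v:=z-\theta$, and let $\mathcal V_\theta$ be the normal space. In both cases $\|V_t\|=O(\rho)$. Let $J$ now denote the Jacobian of the simultaneous method on $\mathcal V_\theta$.

**Spectrum.** The nonzero eigenvalues of $A$ are $\pm is$, where $s$ ranges over the nonzero singular values of $B$.

- For EG, the eigenvalues of $J$ are $1\mp is-s^2$, of squared modulus $1-s^2+s^4$.
- For OGDA, the nonzero eigenvalues are $\frac12-is\pm\frac12\sqrt{1-4s^2}$ and their conjugates.

This gives the thresholds stated in Section 5. At $\theta^\circ$, exactly one simple conjugate pair $\mu,\mu^*$ lies on the unit circle, and all other eigenvalues lie inside. We have $\mu=i$ for EG and $\mu=e^{i\pi/3}$ for OGDA. In both cases $\mu$, $\mu^2$ and $\mu^3$ differ from $1$. Near $\theta^\circ$, continue $\mu$ and its eigenvector $X$ smoothly in $\theta$.

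**The resonant coefficient vanishes.** Since $\Pi A=0$, the proof of Lemma B.2 gives an expansion of the form (13), together with

$$\theta^+-\theta=-\varepsilon\Pi R(\theta)+G_2(V)+G_3(V)+O(\|V\|^4+\omega).$$

Here $G_3$ is cubic and $G_2(V)=-\frac12\Pi D^2F[u,u]$, with $u=v-Av$ for EG and $u=v$ for OGDA.

For $V=X$, the vector $u$ is a complex multiple of $(a,\pm ib)$, where $a,b$ are the real top singular vectors of $B$. The mixed terms cancel in $G_2(X,X^*)$. So, for every tangent vector $k$, the number $\langle k,G_2(X,X^*)\rangle$ is a multiple of

$$\partial_{(k_x,-k_y)}\big(a^\top Pa-b^\top Qb\big).$$

This is zero, because $(k_x,-k_y)$ is tangent and $P=Q=0$ on $\mathcal M$. Thus $G_2(X,X^*)=0$ for all $\theta$ near $\theta^\circ$.

**Removing the drift.** Consider the operator $\mathcal L\Psi:=\Psi\circ J-\Psi$ on homogeneous polynomials on $\mathcal V_\theta$, applied to each component. In degree two, its eigenvalues are the products of two eigenvalues of $J$, minus one. At $\theta^\circ$, only $\mu\mu^*-1$ vanishes.

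The functional $\Psi\mapsto\Psi(X,X^*)$ is a left eigenvector for that eigenvalue. Hence $\mathcal L$ is invertible on the kernel of this functional for $\theta$ near $\theta^\circ$. We can therefore solve $\mathcal L\Psi_2=G_2$, smoothly in $\theta$.

In degree three, $\mathcal L$ is invertible near $\theta^\circ$ because $\mu\ne1$ and $\mu^3\ne1$. Choose $\Psi_3$ with

$$\mathcal L\Psi_3(V)=G_3(V)-2\Psi_2(JV,\Gamma_\theta(V)).$$

Take $\Omega$ inside the neighborhood where $\Psi_2$ and $\Psi_3$ are defined. By (13), the point $\hat\theta:=\theta-\Psi_2(V)-\Psi_3(V)$ satisfies

$$\hat\theta_{t+1}-\hat\theta_t=-\varepsilon\Pi R(\theta_t)+O(\rho^4+\varepsilon\rho),\qquad\hat\theta_t-\theta_t=O(\rho^2).$$

Since $\Pi R$ is Lipschitz near $\Omega$, the error $e_t:=\|\hat\theta_t-\tilde z(\varepsilon t)\|$ obeys

$$e_{t+1}\le(1+C\varepsilon)e_t+C(\rho^4+\varepsilon\rho),\qquad e_0=O(\rho).$$

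Gronwall's inequality over $T/\varepsilon$ steps gives $e_t\le C(\rho+\rho^4/\varepsilon)$. The theorem follows because $\|z_t-\hat\theta_t\|=O(\rho)$. □
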